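\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{statement}{Statement}
\theoremstyle{definition}
\newtheorem{approach}{Approach}
\newtheorem{remark}{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\intr}{int}

\title{On a Short Proof of the Complexity Bounds for Convex Min-Min Problems
with One Low-Dimensional Group of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns jointly convex min-min problems in which the outer variable has
small dimension $d$ and the objective is $L$-smooth and $\mu$-strongly convex in the
inner variable. A theorem of Gladin, Alkousa and Gasnikov states that Vaidya's method,
with the fast gradient method in the inner loop, solves such a problem using $\tO(d)$
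outer subgradients and $\tO(d\sqrt{L/\mu})$ inner gradients. We derive this theorem
from one chain of inequalities between slopes of chords. The proof uses neither
approximate subgradients nor an inexact version of Vaidya's method. The same argument
covers sums of many functions, where the inner method is randomized.
\end{abstract}

\section{Introduction}

Accelerated gradient methods \cite{Nesterov} suit smooth convex problems of any
dimension, while cutting plane methods \cite{NY,Vaidya} suit problems of small dimension
and need no smoothness. When the variables split into two groups of these two kinds, it
is natural to run one method inside the other. For min-max problems, see \cite{Mixed}
and the recent paper \cite{FG}. Our subject is the min-min problem
\begin{equation}\label{main}
    F_* = \min_{x\in Q_x}\min_{y\in Q_y} F(x,y).
\end{equation}
Here the sets $Q_x\subset\R^d$ and $Q_y\subset\R^n$ are nonempty, convex and compact,
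and $F$ is jointly convex. For each $x\in Q_x$, the function $F(x,\cdot)$ is
$\mu$-strongly convex and $L$-smooth (its gradient is $L$-Lipschitz on $Q_y$ in the
Euclidean norm), with $0<\mu\le L$. No smoothness in $x$ is assumed.

Gladin, Alkousa and Gasnikov \cite{GAG} proposed to use Vaidya's method in $x$ and the
fast gradient method in $y$. Their main result \cite[Theorem~5]{GAG} bounds the cost by
$\tO(d)$ evaluations of $\partial_xF$ and $\tO(d\sqrt{L/\mu})$ evaluations of
$\nabla_yF$, where $\tO$ hides logarithmic factors. Besides the classical guarantees for
the two methods, the known proof needs three results.
\begin{enumerate}
    \item At an approximate inner minimizer $\tilde y$, the gap
    $\max_{y\in Q_y}\langle\nabla_yF(x,\tilde y),\tilde y-y\rangle$ is small
    \cite[Statement~1]{GAG}. The estimate passes through the distance to the exact
    minimizer and the norm of the gradient there.
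    \item If the gap is at most $\delta$, then $\partial_xF(x,\tilde y)$ is a
    $\delta$-subgradient of $\min_yF(\cdot,y)$. This is quoted from \cite{Transport}.
    \item Vaidya's method still converges when it is given $\delta$-subgradients. This is
    implicit in the preprint of \cite{GAG} and is established in
    \cite[Theorem~2]{Mixed}; see also \cite{Cert}.
\end{enumerate}
The analysis for $Q_y=\R^n$ in \cite{Mixed} has the same three parts.

We need none of these results. Fix a small ball of nearly optimal points $x$. By its
classical guarantee, Vaidya's method soon makes a cut that reaches this ball. We show
that the pair $(x,y)$ which produced that cut is itself nearly optimal. This takes one
line, the chain \eqref{chain}, whose three inequalities use smoothness in $y$, the
direction of the cut, and joint convexity. In particular, we never have to combine a
partial subgradient and a partial gradient into a subgradient of the nonsmooth function
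$F$. The bounds of \cite{GAG} follow with explicit logarithms, both in the basic case
(Theorem~\ref{th:main}) and for sums (Theorem~\ref{th:sum}).

Two ingredients are borrowed. Shrinking a set towards a minimizer is the standard device
for cutting plane methods \cite{NY}; for treatments with approximate oracles, see
\cite{LSW,Usmanova,Mixed}. Testing inner optimality by a short step towards a feasible
point goes back to Frank and Wolfe \cite{FW}. The closest estimate to ours is due to
Guigues \cite[Propositions~2.2 and~2.3]{Guigues}, who applies such a step to the gap in
item~1. He assumes that $F$ is differentiable in both groups of variables, and in that
case Statement~\ref{st:chord} below also follows from his computation. Our contribution
is the chord argument, which works directly for nonsmooth $F$, and the shorter proof
that results.

Section~\ref{sec:alg} recalls the classical guarantees that we cite. All of them concern
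exact oracles and a single group of variables. Section~\ref{sec:res} states the results,
and the Appendix contains the complete proofs. Numerical experiments can be found in
\cite{GAG}.

\section{Algorithms used}\label{sec:alg}

Let $D$ be the diameter of $Q_y$. In this section $h$ is a convex function on $Q_y$ with
minimizer $y_h$ and minimum $h_*$.

\subsection{Fast gradient method}

A step of this method computes one gradient and one projection onto $Q_y$.

\begin{theorem}[\cite{GT}]\label{th:fgm}
If $h$ is $L$-smooth, then $j\ge1$ steps of the fast gradient method from $y^0\in Q_y$
give a point $y^j\in Q_y$ with $h(y^j)-h_*\le 4L\|y^0-y_h\|_2^2/(j+1)^2$.
\end{theorem}

If $h$ is also $\mu$-strongly convex, the method is restarted, as usual, every
$j=\lceil4\sqrt{L/\mu}\,\rceil$ steps. Each run satisfies
$\frac\mu2\|y^j-y_h\|_2^2\le h(y^j)-h_*\le\frac\mu4\|y^0-y_h\|_2^2$, so the error after
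$p$ runs is at most $2^{-p-1}\mu D^2$. Hence the number of gradients needed for accuracy
$\eta$ is
\begin{equation}\label{fgmcost}
    \cO\left(\sqrt{L/\mu}\,\log\left(2+\mu D^2/\eta\right)\right).
\end{equation}

\subsection{Vaidya's method}

Vaidya's method searches for a point of an unknown convex set $K$ inside a given ball
$\mathcal B_R\subset\R^d$ of radius $R$. It maintains a polytope, which initially
contains $\mathcal B_R$, and queries an approximate volumetric center $x_k$. Given an
answer $g_k\ne0$, it adds a constraint that holds on the half-space
$\{z:\langle g_k,z-x_k\rangle\le0\}$. Between queries it may drop constraints. We use
only the original guarantee for this feasibility problem.

\begin{theorem}[\cite{Vaidya}; see also \cite{Anstreicher,Bubeck}]\label{th:vaidya}
For $0<r\le R$ there is a number $N(r)=\cO\big(d\log\frac{2dR}{r}\big)$ with the
following property. If a convex set $K\subseteq\mathcal B_R$ contains a ball of radius
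$r$, then the first $N(r)$ answers cannot all separate the query point from $K$, that
is, they cannot all satisfy
\begin{equation}\label{separate}
    \langle g_k,z-x_k\rangle<0\qquad\forall z\in K.
\end{equation}
These queries require $\cO(N(r))$ inversions of $d\times d$ matrices.
\end{theorem}

\subsection{Accelerated gradient method with variance reduction}

Let $h=\frac1m\sum_{i=1}^mh_i$ be $\mu$-strongly convex, where each $h_i$ is convex and
$L_i$-smooth, and put $L=\frac1m\sum_{i=1}^mL_i$. The randomized method Varag has the
following guarantee.

\begin{theorem}[{\cite[Theorem~2]{Varag}}]\label{th:varag}
Let the starting point $y^0\in Q_y$ satisfy
$2(h(y^0)-h_*)+\frac{3L}2\|y^0-y_h\|_2^2\le D_0$. Then Varag finds a random point
$y\in Q_y$ with $\E\,h(y)-h_*\le\eta$ using
$\cO\big((m+\sqrt{mL/\mu})\log(2+D_0/\eta)\big)$ gradients of the functions $h_i$.
\end{theorem}

\section{Problem statement and results}\label{sec:res}

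Let $(x_*,y_*)$ be a solution of \eqref{main}. An $\varepsilon$-solution is a feasible
pair with $F(x,y)\le F_*+\varepsilon$. The inner problem at a point $x$ is
\begin{equation}\label{inner}
    f(x)=\min_{y\in Q_y}F(x,y).
\end{equation}
After passing to the affine hull of $Q_x$, we may assume that $\intr Q_x\ne\emptyset$.
Let $Q_x\subseteq\mathcal B_R$, fix a closed ball $U\subset\intr Q_x$ of radius $\rho>0$,
and choose $B>0$ such that
\begin{equation}\label{B}
    F(v,y_*)\le F_*+B\qquad\forall v\in U.
\end{equation}
Such a $B$ exists because a convex function is continuous in the interior of its domain.
For example, any bound on the oscillation of $F$ will do. Put $C=2B+LD^2$. It is enough
to consider accuracies $0<\varepsilon\le C$.

The outer loop is Vaidya's method, run for
\begin{equation}\label{N}
    N=N(\varepsilon\rho/C)=\cO\left(d\log\frac{2dRC}{\rho\varepsilon}\right)
\end{equation}
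queries. They are answered in the usual way.
\begin{itemize}
    \item If $x_k\notin\intr Q_x$, then $g_k\ne0$ is a separating vector:
    $\langle g_k,z-x_k\rangle\le0$ for all $z\in Q_x$. This inequality is strict for
    $z\in\intr Q_x$.
    \item If $x_k\in\intr Q_x$, the step is called \emph{productive}. An inner method
    applied to \eqref{inner} returns a point $y_k\in Q_y$, and $g_k$ is any element of
    $\partial_xF(x_k,y_k)$. If $g_k=0$, the loop stops.
\end{itemize}
The output $(\hat x,\hat y)$ is the productive pair $(x_k,y_k)$ with the least value of
$F$. Let $\eta_k=F(x_k,y_k)-f(x_k)$ be the inner error at a productive step, and put
$\eta_k=0$ for all other $k\le N$. The next theorem shows how these errors affect the
output.

\begin{theorem}\label{th:error}
Whatever points $y_k$ the inner method returns, at least one step is productive, and
\begin{equation}\label{error}
    F(\hat x,\hat y)-F_*\le\frac\varepsilon2+\frac C\varepsilon\,\max_{1\le k\le N}\eta_k.
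\end{equation}
\end{theorem}

It rests on the following statement. Informally, a cut made at a good inner solution
discards nothing much better than the current pair.

\begin{statement}\label{st:chord}
Let $x\in\intr Q_x$, $y\in Q_y$, $g\in\partial_xF(x,y)$ and $\eta=F(x,y)-f(x)$. If
$z\in Q_x$ satisfies $\langle g,z-x\rangle\ge0$, then
\[
    F(x,y)\le F(z,w)+\frac{LD^2t}2+\frac\eta t
    \qquad\forall w\in Q_y,\ t\in(0,1].
\]
\end{statement}

It remains to choose the inner method.

\begin{approach}[basic case, \cite{GAG}]\label{ap:main}
At each productive step of Vaidya's method, solve \eqref{inner} by the restarted fast
gradient method. We take the inner accuracy $\eta=\varepsilon^2/(2C)$.
\end{approach}

\begin{theorem}[Theorem~5 of \cite{GAG}]\label{th:main}
Approach~\ref{ap:main} returns an $\varepsilon$-solution of \eqref{main}. It uses
$\cO(N)=\tO(d)$ evaluations of $\partial_xF$ and inversions of $d\times d$ matrices. The
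number of evaluations of $\nabla_yF$ is
\[
    \cO\left(N\sqrt{\frac L\mu}\,\log\frac{2C}\varepsilon\right)
    =\tO\left(d\sqrt{\frac L\mu}\right).
\]
\end{theorem}

\begin{remark}
As in \cite{GAG}, operations with the sets $Q_x$ and $Q_y$ are not counted. Selecting the
best pair, which is the usual output rule of Vaidya's method, takes one value of $F$ per
subgradient.
\end{remark}

\subsection{Minimizing a sum of many functions}

Now let $F=\frac1m\sum_{i=1}^mF_i$, where each $F_i$ is jointly convex and $L_i$-smooth
in $y$. As before, $F$ is $\mu$-strongly convex in $y$, and we put
$L=\frac1m\sum_{i=1}^mL_i$. The vector $g_k$ at a productive step is the average of
subgradients of the $m$ summands.

\begin{approach}[sum of functions, \cite{GAG}]\label{ap:sum}
At each productive step of Vaidya's method, solve \eqref{inner} by Varag. We start Varag
from the result of one fast gradient step and take the expected inner accuracy
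$\eta=\varepsilon^2/(2CN)$.
\end{approach}

Since Varag is randomized, accuracy is measured in expectation, as in
Theorem~\ref{th:varag}.

\begin{theorem}[Theorem~6 of \cite{GAG}]\label{th:sum}
Approach~\ref{ap:sum} returns a pair with $\E\,F(\hat x,\hat y)-F_*\le\varepsilon$. It
uses at most $mN=\tO(md)$ evaluations of $\partial_xF_i$ and $\cO(N)=\tO(d)$ inversions
of $d\times d$ matrices. The number of evaluations of $\nabla_yF_i$ is
\[
    \cO\left(N\left(m+\sqrt{\frac{mL}\mu}\right)\log\frac{2CN}\varepsilon\right)
    =\tO\left(dm+d\sqrt{\frac{mL}\mu}\right).
\]
\end{theorem}

By Markov's inequality, a run with $\sigma\varepsilon$ in place of $\varepsilon$ gives an
$\varepsilon$-solution with probability at least $1-\sigma$. Only the logarithms change.

\section{Conclusion}

Both complexity bounds of \cite{GAG} follow from inequality \eqref{error}. Its proof
looks at a single cut, one that reaches a fixed ball of nearly optimal points, so there
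is no accumulation of errors to control. The inequality holds for every realization of
the inner method, so the randomized case only requires taking an expectation. Strong
convexity plays no part in \eqref{error}; it serves only to make the inner method
converge linearly.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Statement~\ref{st:chord}]
Define $\varphi(s,\tau)=F\big(x+s(z-x),\,y+\tau(w-y)\big)$ on $[0,1]^2$. For $0<s\le t$,
\begin{equation}\label{chain}
    \frac{\varphi(s,t)-\varphi(s,0)}t-\frac{LD^2t}2
    \le\frac{\varphi(s,s)-\varphi(s,0)}s
    \le\frac{\varphi(s,s)-\varphi(0,0)}s
    \le\varphi(1,1)-\varphi(0,0).
\end{equation}
For the first inequality, $L$-smoothness in $y$ makes $\varphi(s,\tau)-LD^2\tau^2/2$
concave in $\tau$, so its slope over $[0,t]$ is at most its slope over $[0,s]$. The
second holds because
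$\varphi(s,0)\ge\varphi(0,0)+s\langle g,z-x\rangle\ge\varphi(0,0)$. The third is the
convexity of $\varphi$ along the diagonal.

Let $s\to0$. Each convex function $F(\cdot,y')$ is continuous at the interior point $x$,
so the first quotient tends to $(\varphi(0,t)-\varphi(0,0))/t$. This is at least
$-\eta/t$, since $\varphi(0,t)\ge f(x)$. The right-hand side of \eqref{chain} equals
$F(z,w)-F(x,y)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:error}]
Put $t=\varepsilon/C$. The set $K=(1-t)x_*+tU$ is a ball of radius $t\rho$ in
$\intr Q_x$. By convexity and \eqref{B}, we have $F(z,y_*)\le F_*+tB$ for all $z\in K$.

There are a step $k$ and a point $z\in K$ with $\langle g_k,z-x_k\rangle\ge0$. This is
clear if some $g_k=0$, and otherwise it is Theorem~\ref{th:vaidya}. The step is
productive because $z\in\intr Q_x$. Statement~\ref{st:chord} with $w=y_*$ gives
\[
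    F(\hat x,\hat y)\le F(x_k,y_k)\le F_*+tB+\frac{LD^2t}2+\frac{\eta_k}t
    =F_*+\frac\varepsilon2+\frac C\varepsilon\,\eta_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
All $\eta_k$ are at most $\varepsilon^2/(2C)$, so the output is an $\varepsilon$-solution
by \eqref{error}. Each of the at most $N$ productive steps takes one subgradient. By
\eqref{fgmcost} and $\mu D^2\le C$, it also takes
$\cO(\sqrt{L/\mu}\,\log(2C/\varepsilon))$ gradients. The inversions are counted in
Theorem~\ref{th:vaidya}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
By Theorem~\ref{th:fgm} with $j=1$, each run of Varag starts with error at most $LD^2$.
Hence Theorem~\ref{th:varag} applies with $D_0=4C$, conditionally on the preceding steps.
It gives $\E\,\eta_k\le\varepsilon^2/(2CN)$ at the cost of
$\cO\big((m+\sqrt{mL/\mu})\log(2CN/\varepsilon)\big)$ gradients $\nabla_yF_i$ per step.
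Therefore $\E\max_k\eta_k\le\sum_k\E\,\eta_k\le\varepsilon^2/(2C)$, and taking
expectations in \eqref{error} gives the stated accuracy. Each productive step takes $m$
subgradients $\partial_xF_i$, and the inversions are counted as before.
\end{proof}

\end{document}
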